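\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Trel}{T_{\mathrm{rel}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sharp Relaxation Time of the Swendsen-Wang Sampler\\ for Attractive Models in an External Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Swendsen-Wang sampler is a standard Markov chain for attractive binary pairwise graphical models, that is, for ferromagnetic Ising models. It is conjectured that no graph makes it slower than the critical complete graph does. We prove this for the relaxation time in an external field, up to logarithmic factors. On every graph with $n$ vertices, with arbitrary attractive couplings and fields at least $\gamma\in(0,1]$, the relaxation time is $O(\gamma^{-1/3}\log^3 n)$. On the critical complete graph it is $\Omega(\gamma^{-1/3})$ whenever $\gamma\ge n^{-3/4}\log n$. In particular, a field of size $n^{-3/4}$ suffices to obtain the conjectured exponent $1/4$ on all graphs and at all temperatures. Earlier bounds that cover all temperatures were either polynomial in $n$, or exponential in $\gamma^{-2}$ and dependent on the degrees and couplings.
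\end{abstract}

\section{Introduction}

Learning and inference in graphical models rely on sampling, and sampling is usually done with a Markov chain. The basic attractive model is the ferromagnetic Ising model. For a graph $G=(V,E)$ on $n$ vertices, couplings $\beta_{uv}\ge0$ and external fields $\gamma_v\ge 0$, it is the distribution
\begin{equation}\label{eq:ising}
\mu(\sigma)\propto\exp\Big(H(\sigma)+\sum_{v\in V}\gamma_v\sigma_v\Big),\qquad H(\sigma)=\sum_{uv\in E}\beta_{uv}\sigma_u\sigma_v ,
\end{equation}
on $\{-1,+1\}^V$. Single-site updates can need exponential time when the couplings are strong. The Swendsen-Wang sampler \cite{SW} updates whole clusters of spins, and in practice it is fast at all temperatures.

How slow can it be? On the complete graph at the critical temperature and without a field, it mixes in $\Theta(n^{1/4})$ steps \cite{LNNP}. Peres conjectured that $O(n^{1/4})$ steps suffice on every graph (see \cite{GJ,CJMYZ}). The same question can be asked in a field. The critical complete graph with field $\gamma\ge n^{-3/4}$ has magnetization of order $\gamma^{1/3}$, and the sampler needs about $\gamma^{-1/3}$ steps to forget its value. At $\gamma=n^{-3/4}$, which is the width of the critical window, this becomes $n^{1/4}$.

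We prove that $\gamma^{-1/3}$ is the worst possible relaxation time, up to a factor $\log^3n$. The bound does not depend on the degrees or on the couplings. It concerns the relaxation time, and therefore mixing from warm starts. We do not settle Peres's conjecture itself, which is about zero field and the worst starting state.

The proof reveals the clusters formed by one step of the sampler, but leaves a part of every edge unexamined. These parts are chosen adaptively so that the revealed cluster looks like a sample from a model whose couplings are smaller by a factor $1-\eps$. The unexamined parts act as a field on the other spins, and the GHS inequality turns this field into a spectral gap of order $\sqrt\eps$. A differential inequality for the magnetization then shows that $\eps$ can be taken almost as large as $\gamma^{2/3}$.

\vspace{0.1in}
\noindent{\bf Related work.}
Park et al.\ \cite{Park} proved $O(\log n)$ mixing on dense stochastic partitioned graphs at low temperature with fields of one sign. They pointed to the gap between the conjectured behavior and the bounds for general graphs. The first polynomial bound for all graphs is due to Guo and Jerrum \cite{GJ}, and Feng, Guo and Wang \cite{FGW} extended it to fields of one sign. At zero field, Feng, Guo and Zhang \cite{FGZ} recently showed that the single-edge random-cluster dynamics mixes in $O(n|E|\log|E|)$ steps. This bounds the Swendsen-Wang relaxation time by Ullrich's comparison \cite{Ull}.

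For constant fields and bounded degree $\Delta$, the sampler was shown to mix in $O(n\log n)$ steps in \cite{FGW}. The result closest to ours is by Chen, Ju, Miao, Yin and Zhang \cite{CJMYZ}. They improved this to $O(\log n)$ and bounded the relaxation time by $(e^{2\beta}\Delta)^{O(1/\gamma^2)}$. Their bound is independent of $n$, so it is better than ours when $\beta,\Delta,\gamma$ are fixed. Ours removes the dependence on $\beta$ and $\Delta$ and has the optimal dependence on $\gamma$. Chen and Zhang \cite{CZ} gave a different sampler that runs in near-linear time for constant fields.

Several of our tools have known ancestors. Gradual revealing of edges is a localization scheme \cite{CE}, and it was applied to this sampler in \cite{CJMYZ}. The flows in Appendix~\ref{sec:flows} are a Poisson analogue of the linearized Brownian transport map \cite{MS}. Lemma~\ref{lem:diff} is a differential inequality in the tradition of \cite{ABF}, and its proof uses a form of disagreement percolation \cite{BM}. The last step of Section~\ref{sec:pf1} is Maz'ya's truncation method.

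\section{Preliminaries}

\subsection{Swendsen-Wang Sampler}

It is convenient to regard each edge $uv$ as an interval of length $\beta_{uv}$. One step from a configuration $\sigma$ is as follows.
\begin{itemize}
\item[1.] On each edge $uv$, place an independent Poisson process of rate $1+\sigma_u\sigma_v$. Call the edge \emph{open} if it receives a point. Thus a monochromatic edge is open with probability $1-e^{-2\beta_{uv}}$, and all other edges are closed.
\item[2.] Give each component $B$ of the open edges an independent spin with mean $\tanh\big(\sum_{v\in B}\gamma_v\big)$.
\end{itemize}
If $\sigma\sim\mu$, then step 2 samples from the conditional law of $\sigma$ given the open edges \cite{ES}. So the chain is reversible for $\mu$ and has nonnegative eigenvalues.

\subsection{Relaxation Time}

Let $\sigma\sim\mu$ and let $\sigma'$ be the next state. The Dirichlet form and the relaxation time are
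\[
\cE(f)=\tfrac12\E\big(f(\sigma)-f(\sigma')\big)^2=\E\Var(f\mid\text{open edges}),\qquad
\Trel=\sup_f\frac{\Var_\mu f}{\cE(f)} .
\]
Equivalently, $\Trel$ is the inverse spectral gap. If the initial law $\nu$ satisfies $\nu\le L\mu$, then the total variation distance to $\mu$ after $t$ steps is at most $\sqrt L\,e^{-t/\Trel}$.

\subsection{Rooted Models and Correlation Inequalities}

Write $\mu_{G,h}$ and $Z_G(h)$ for the Ising measure and partition function on a weighted graph $G$ with field vector $h$. Let $M=\sum_v\sigma_v$, let $\kappa$ denote the third joint cumulant, and put
\[
m_v=\E\sigma_v,\qquad \chi_v=\Cov(\sigma_v,M),\qquad w_v=\Cov(\sigma_v,\langle h,\sigma\rangle),\qquad \dot m_v=\Cov(\sigma_v,H).
\]
For $h\ge0$, the \emph{rooted model} $(G,h)$ has an extra vertex $o$, the root, with spin $+1$. It is joined to each $v$ by an edge of length $h_v$. Given $\sigma\sim\mu_{G,h}$, place Poisson points on all edges as in step 1, and call the result $\omega$. Let $\cC\subseteq V$ be the set of vertices connected to the root, and let $R=\E|\cC|$. Given $\omega$, the other clusters have independent uniform spins. Hence $m_v=\Pr(v\in\cC)$ and $R=\E M$. Given $\cC$, the rest is the zero-field model on $G\setminus\cC$.

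In a zero-field model any vertex $y$ can serve as the root. The spins $\sigma_y\sigma_v$ follow the rooted model $(G-y,\beta_{y\cdot})$, and $\sigma_y$ is an independent uniform sign.

We use four classical facts.
\begin{itemize}
\item[(F1)] For arbitrary real fields, $\Cov(\sigma_u,\sigma_v)\ge0$ \cite{FKG}.
\item[(F2)] The set of open edges of a rooted model is stochastically increasing in $\beta$ and $h$ \cite{Grimmett}.
\item[(F3)] For $h\ge0$, $\kappa(\sigma_u,\sigma_v,\sigma_x)\le0$ \cite{GHS}. So covariances decrease with $h$, and $w_v\le m_v$.
\item[(F4)] $Z_G(h)\neq0$ if all entries of $h$ have positive real part \cite{LY}.
\end{itemize}
By (F1) and the arithmetic--geometric mean inequality, every vector $W$ that vanishes where $h$ does satisfies
\begin{equation}\label{eq:schur}
\Var\langle W,\sigma\rangle\le\sum_v \frac{W_v^2}{h_v}\,w_v\qquad(\text{with }0/0=0).
\end{equation}

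\section{Main Results}

\subsection{Upper Bound on All Graphs}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds for all $n\ge2$ and $\gamma\in(0,1]$. On any graph with $n$ vertices, the Swendsen-Wang sampler satisfies
\[
\Trel\le C\,\gamma^{-1/3}\log^3n
\]
provided that
\begin{itemize}
\item[$\circ$] $\beta_{uv}\ge0$ for all $uv\in E$,
\item[$\circ$] $\gamma_v\ge\gamma$ for all $v\in V$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:pf1}. Negative fields are symmetric. Since $\gamma$ may depend on $n$, we obtain the conjectured exponent under a vanishing field.

\begin{corollary}
If $\gamma_v\ge n^{-3/4}$ for all $v$, then $\Trel=O(n^{1/4}\log^3n)$ on every graph and at every temperature.
\end{corollary}

\subsection{Matching Lower Bound on the Complete Graph}

\begin{theorem}\label{thm:lower}
Let $n^{-3/4}\log n\le\gamma\le1$. On the complete graph with $\beta_{uv}=1/n$ and $\gamma_v=\gamma$,
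\[
\Trel=\Omega(\gamma^{-1/3}).
\]
\end{theorem}

The proof, in Section~\ref{sec:pf2}, is a test-function computation based on the mechanism found in \cite{LNNP}. Together, the two theorems determine the largest relaxation time over all graphs and couplings up to a factor $O(\log^3n)$, throughout this range of fields.

\section{Proofs of Theorems}

\subsection{Notation}

In the proof of Theorem~\ref{thm:upper}, $n$ is only an upper bound on the number of vertices, so we may assume that it is large. The letter $C$ denotes absolute constants. We assume $\gamma\ge1/n$ until the end of Section~\ref{sec:pf1}. Let $A$ be a sufficiently large constant multiple of $\log n$, and set
\begin{equation}\label{eq:par}
K_0=\frac A\gamma,\qquad K=A^2K_0,\qquad b=\frac1{AK},\qquad \eps=\frac{b^{2/3}}A,\qquad \delta=\sqrt\eps=\gamma^{1/3}A^{-11/6}.
\end{equation}
A weighted graph is \emph{$k$-small} if its zero-field model has a cluster of more than $k$ vertices with probability at most $n^{-100}$. By (F2), this is preserved by deleting vertices and lowering couplings. \emph{Small} means $K$-small. The \emph{weakened} model has all couplings and fields multiplied by $1-\eps$. We mark its quantities with a superscript, as in $R^-$.

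\paragraph{Explorations.}
An exploration of a rooted model $(G,h)$ maintains a set $S_t\subseteq V$ and a vector $h_t$ on $V\setminus S_t$, starting from $S_0=\emptyset$ and $h_0=h$. Let $v_t$ be the first vertex outside $S_t$, in a fixed order, with $h_t(v_t)>0$. The value $h_t(v_t)$ decreases at unit rate. At a \emph{jump}, $v_t$ joins $S_t$ and $\beta_{v_tv}$ is added to $h_t(v)$ for every $v$. The exploration ends at the bounded time $T$ when $h_t=0$. Let $N_t$ count the jumps and let $\cF_t$ be the history. Integrands are always evaluated just before a jump.

The jumps are driven by a hidden $\sigma\sim\mu_{G,h}$. We choose a predictable \emph{speed} $c_t>0$, and given $\sigma$ jumps occur at rate $c_t(1+\sigma_{v_t})$. Put
\[
u_t=1-c_t,\qquad U_t(v)=\int_0^tu_r\one\{v_r=v\}\,dr .
\]
By Bayes' rule, given $\cF_t$ the spins are $+1$ on $S_t$ and have law $\mu_{G\setminus S_t,\,h_t+U_t}$ elsewhere. The jump intensity given $\cF_t$ is therefore
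\[
\lambda_t=c_t(1+s_t),\qquad\text{where } s_t=\E[\sigma_{v_t}\mid\cF_t].
\]

If $c_t\le1$, the exploration is a partial observation of $\omega$. We scan the edges between $v_t$ and $S_t\cup\{o\}$ at speed $c_t$ until we meet a point, and $U_T(v)$ is the length left unscanned at $v$. Then $S_T\subseteq\cC$. After merging $S_T$ into the root, we are left with the rooted model $(G\setminus S_T,U_T)$. The \emph{complete} exploration has $c_t\equiv1$ and finds $S_T=\cC$.

\paragraph{Stages.}
Let $Q$ be the law of the trajectory when the hidden spins come from the weakened model and jumps have rate $(1-\eps)(1+\sigma_{v_t})$, reweighted by $e^{-b|S_T|}$. Before the reweighting, this is the complete exploration of the weakened model, run more slowly. A \emph{stage} is an exploration of the original model, at a speed $c_t<1$, whose trajectory has law $Q$. Appendix~\ref{sec:flows} constructs this speed.

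Finally, let $f$ be a function of the spins, and possibly of other independent signs. Define
\[
\cE_o(f)=\E\sum_{B}\E[f\sigma_B\mid\omega]^2 ,
\]
where $B$ ranges over the clusters not containing the root and $\sigma_B$ is the spin of $B$.

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:pf1}

We reveal all clusters in stages and add up the variance that each stage explains. Three key lemmas are needed. The first bounds the contribution of one stage, and the other two show that $O(\log n)$ stages per cluster are enough. In all three, we run one stage in a rooted model $(G,h)$, and $\cB$ is the event that $G\setminus S_T$ is not small.

\begin{lemma}\label{lem:stage}
If $0\le f\le1$, then $\Var\big(\E[f\mid\cF_T]\big)\le C\delta^{-1}\big(\cE_o(f)+\Pr(\cB)\big)$.
\end{lemma}

\begin{lemma}\label{lem:first}
If $h_v\ge\gamma$ for all $v$, then $\Pr(\cB)\le n^{-100}$.
\end{lemma}

\begin{lemma}\label{lem:progress}
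If $G$ is small, then $\E|S_T|\ge R/16-n^{-80}$.
\end{lemma}

The lemmas are proved in Appendices~\ref{sec:stage}--\ref{sec:progress}.

\paragraph{Bounded functions.}
Let $0\le f\le1$, and take the rooted model with $h_v=\gamma_v$. Run one stage, and stop if $\cB$ occurs. Otherwise the remaining graph is small, and so are all later ones. Run $k=\lceil C\log n\rceil$ more stages, each in the model left by the previous one. By Lemma~\ref{lem:progress}, the expected number of vertices of $\cC$ not yet found is then at most $n^{-10}$.

Now finish $\cC$ by a complete exploration. Its trajectory is deterministic unless it has a jump, so it explains variance at most $n^{-10}$. Next take the first unexplored vertex as a new root, and again run $k$ stages and a complete exploration. Continue until all clusters are known.

The conditional expectations of $f$ along this process form a martingale. The quantity $\cE_o(f)$ in any stage is a conditional expectation of a sum of squared Fourier coefficients of $f$, viewed as a function of the independent cluster signs given $\omega$. For the first root these are the coefficients of single clusters. For a later root they are the coefficients of pairs formed by its cluster and a cluster found afterwards. No coefficient belongs to two roots, so the total over all roots is at most $\E\Var(f\mid\omega)\le\cE(f)$. The variance left at the end is at most $\cE(f)+\Pr(\cB)$. Lemmas~\ref{lem:stage} and~\ref{lem:first} give
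\begin{equation}\label{eq:weak}
\Var_\mu f\le\tau\,\cE(f)+\frac1n,\qquad \tau=C\delta^{-1}\log n=O(\gamma^{-1/3}\log^3n).
\end{equation}

\paragraph{General functions.}
Let $f\ge0$ with $\mu(f>0)\le1/2$. For $j\in\mathbb Z$, put $\Omega_j=\{f>2^j\}$ and $f_j=\min\{(2^{-j}f-1)_+,1\}$. Then $f=\sum_j2^jf_j$, and the differences $f_j(\sigma)-f_j(\sigma')$ all have the same sign. Hence $\sum_j4^j\cE(f_j)\le\cE(f)$.

Fix $j$. Scan the edges of $G$ one after another, without examining the edges at the root. The conditional law $\mu_t$ of the spins is an Ising model on a contracted graph, and its fields are still at least $\gamma$. So \eqref{eq:weak} applies to $\mu_t$ and to its Dirichlet form $\cE_t$. Stop when $\mu_t(\Omega_j)\ge1/4$, or when all edges are scanned. Finding a point conditions on an event $\{\sigma_u=\sigma_v\}$ of probability at least $1/2$, and otherwise $\mu_t$ moves continuously. So at the stopping time $\mu_t(\Omega_j)\le1/2$, and $\Var_{\mu_t}f_j\ge\mu_t(\Omega_{j+1})/2$. We claim that at this time
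\[
C\tau\,\cE_t(f_j)\ge\mu_t(\Omega_{j+1})-\mu_t(\Omega_j)/16 .
\]
If all edges are scanned, this holds because $\cE_t=\Var_{\mu_t}$. Otherwise, if the right side is positive, then $\Var_{\mu_t}f_j\ge1/128$, and the claim follows from \eqref{eq:weak}.

Take expectations, using $\E\,\cE_t(f_j)=\cE(f_j)$, and sum with weights $4^j$:
\[
C\tau\,\cE(f)\ge\frac3{16}\sum_j4^j\mu(\Omega_j)\ge\frac3{64}\,\E_\mu f^2 .
\]
For arbitrary $f$, subtract a median and apply this to the positive and negative parts. We get $\Var_\mu f\le C\tau\,\cE(f)$.

If $\gamma<1/n$, use $1/n$ in place of $\gamma$ in \eqref{eq:par}. Then $K>n$ and every graph is small. The lower bound on the fields was used only through Lemma~\ref{lem:first}, which is no longer needed. This completes the proof of Theorem~\ref{thm:upper}.\qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:pf2}

Since $\Trel\ge1$, we may assume that $n$ is large and $\gamma\le10^{-3}$. We use the test function $M$. Up to normalization and factors polynomial in $n$, the probability that $M=nx$ is $e^{-nI(x)}$, where
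\[
I(x)=\sum_{k\ge2}\frac{x^{2k}}{2k(2k-1)}-\gamma x,\qquad \frac{x^4}{12}\le I(x)+\gamma x\le\frac{x^4}5 .
\]
We have $I(\gamma^{1/3})\le-\frac45\gamma^{4/3}$, while $I\ge-\frac12\gamma^{4/3}$ outside $[\frac12\gamma^{1/3},3\gamma^{1/3}]$. Since $n\gamma^{4/3}\ge\log^{4/3}n$, the value $M/n$ lies in this interval with probability at least $1-n^{-2}$. The same holds with $1000\gamma$ in place of $\gamma$. So raising the field to $1000\gamma$ increases $\E M$ by at least $n\gamma^{1/3}$. The derivative of $\E M$ in the field is $\Var M$, which is decreasing by (F3). Hence $\Var_\mu M\ge n\gamma^{-2/3}/1000$.

The variance of a spin is at most four times the probability that it equals $-1$. Therefore $\cE(M)\le4\,\E\sum_B|B|^2$, where the sum is over the open components on which $\sigma=-1$. Given $M=nx>0$, these components are dominated by branching processes with mean at most $\frac{n(1-x)}2\cdot\frac2n=1-x$. So the sum has conditional mean at most $n/x$, and it is never more than $n^2$. Thus $\cE(M)=O(n\gamma^{-1/3})$. This completes the proof of Theorem~\ref{thm:lower}.\qed

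\section{Conclusion}

In a field of strength at least $n^{-3/4}\log n$, the critical complete graph has the largest Swendsen-Wang relaxation time among all attractive models, up to logarithmic factors. Two steps separate this from Peres's conjecture. For fields below $n^{-3/4}$ our bound keeps growing, until it reaches $n^{1/3}\log^3n$, although the truth should remain $n^{1/4}$. Also, a relaxation bound does not give the same rate from the worst starting state. It would be interesting, too, to remove the factor $\log^3n$.

\appendix

\section{Proofs of Key Lemmas for Theorem \ref{thm:upper}}

Unmarked time integrals run over $[0,T]$. All integrands are bounded by constants that depend on the model, so no integrability issue arises.

\subsection{Stages and Flows}\label{sec:flows}

\paragraph{The speed of a stage.}
Mark each vertex independently with probability $1-e^{-b}$. Then $Q$ is obtained by conditioning the weakened model on its root cluster having no mark. Let $D$ be the union of the clusters that contain a mark. Given $D$, the rest is the weakened rooted model on $G\setminus D$. So the jump intensity under $Q$ is
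\begin{equation}\label{eq:Q}
\lambda_t=(1-\eps)\big(1+Q(v_t\in S_T\mid\cF_t)-Q(v_t\in D\mid\cF_t)\big).
\end{equation}
Set $c_t=\lambda_t/(1+s_t)$. Between jumps this is an ordinary differential equation for $U_t$. By (F2), $\lambda_t-1$ is less than the magnetization of $v_t$ in $(G\setminus S_t,h_t)$, and that is at most $s_t$ while $U_t\ge0$. Hence $0<c_t<1$ and $U_t\ge0$ at all times. The trajectory has law $Q$ because it has the right intensity.

Let $m_v,\chi_v,w_v$ now refer to the final model $(G\setminus S_T,U_T)$. Write $B_v$ for the cluster of $v$, and let
\[
\eta_v=Q(v\in D\mid\cF_T)=\E^-_{G\setminus S_T,\,0}\big[1-e^{-b|B_v|}\big],
\]
where the expectation is in the weakened zero-field model. Set all four quantities to zero on $S_T$. We have $s_t=\E[\one\{v_t\in S_T\}+m_{v_t}\mid\cF_t]$. Combining this with \eqref{eq:Q} gives the identity on which the proof rests:
\begin{equation}\label{eq:key}
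\E[m_{v_t}+\eta_{v_t}\mid\cF_t]=\lambda_t\Big(\frac1{c_t}-\frac1{1-\eps}\Big)\le\lambda_t\Big(\frac{u_t}{c_t}-\eps\Big).
\end{equation}
The construction works for all $\eps\in[0,1)$ and $b>0$, and there is equality in \eqref{eq:key} when $\eps=0$.

\paragraph{Flows.}
In any exploration, a predictable process $x_t$ defines
\[
F_t=\int_0^tx_r\big(c_r(1+\sigma_{v_r})\,dr-dN_r\big),\qquad W_t(v)=\int_0^tx_rc_r\one\{v_r=v\}\,dr .
\]
Given $\sigma$, the process $F_t$ is a martingale. So $F_T$ is uncorrelated with every function of the spins, and $\E F_T^2=\E\int\lambda x^2$. Also, $F_t-\langle W_t,\sigma\rangle$ is $\cF_t$-measurable. Therefore
\begin{equation}\label{eq:hess}
\Var\big(\E[F_T\mid\cF_T]\big)=\E\int\lambda x^2-\E\Var\big(\langle W_T,\sigma\rangle\mid\cF_T\big).
\end{equation}
The \emph{flow} of a function $f$ is the solution of the linear equation
\[
x_t=\Cov\big(f+\langle W_t,\sigma\rangle,\ \sigma_{v_t}\mid\cF_t\big)/(1+s_t).
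\]
A jump conditions on $\sigma_{v_t}=+1$, which raises the conditional mean of $f+F_t$ by $x_t$. It also subtracts $x_t$ from $F_t$. So the martingale $\E[f+F_t\mid\cF_t]$ has no jumps. It has finite variation, and hence
\begin{equation}\label{eq:const}
\E[f+F_t\mid\cF_t]=\E f\qquad\text{for all }t .
\end{equation}
By (F1), the flow of $\langle W,\sigma\rangle$ at time $t$ is a linear function of $W$ with nonnegative coefficients.

We need four technical lemmas about an arbitrary rooted model $(G,h)$. They are proved in Appendix~\ref{sec:tech}.

\begin{lemma}\label{lem:cubic}
Let $X^i=\langle W^i,\sigma\rangle$ have flows $x^i$ in the complete exploration. Then
\[
2\,\E\int\lambda\, x^1x^2x^3=-\kappa(X^1,X^2,X^3),\qquad \E\int\lambda\, x^1=\sum_vW^1_v(\dot m_v+w_v).
\]
\end{lemma}

\begin{lemma}\label{lem:LY}
Let $Y=\langle h,\sigma\rangle$ and $\Lambda(\rho)=\log\big(Z_G(\rho h)/Z_G(0)\big)$. Then
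\[
-\kappa(\sigma_v,Y,Y)\le3(m_v-w_v),\qquad 0\le\Lambda'(1)-\Lambda''(1)\le4\big(2\Lambda(1)-\Lambda'(1)\big).
\]
\end{lemma}

\begin{lemma}\label{lem:diff}
\emph{(a)} For all $v$ and $0<\theta\le1/2$, we have $\dot m_v\le2\theta\chi_v+2\theta^{-2}(m_v-w_v)$.

\noindent\emph{(b)} We have $\E\tanh(b|\cC|)\le\tanh\big((1+C/A)\,bR^-\big)$. In particular, $\E\min\{|\cC|,2K\}\le(1+C/A)R^-$.
\end{lemma}

\begin{lemma}\label{lem:tail}
Suppose that $G$ is $k$-small, where $k\le K$.

\noindent\emph{(a)} Both $\Var|\cC|$ and $\Var_{G,0}M-\Var_{G,h}M$ are at most $kR+n^{-98}$.

\noindent\emph{(b)} For $0<b'\le b$, the mean of $|\cC|$ under the law reweighted by $e^{-b'|\cC|}$ is at least $R/2-n^{-90}$.
\end{lemma}

\subsection{Proof of Lemma \ref{lem:stage}}\label{sec:stage}

Let $\mathcal V=\Var(\E[f\mid\cF_T])$, and let $x$ be the flow of $f$ during the stage. On $V\setminus S_T$ put $W=W_T$, $U=U_T$ and $W'_v=W_v^2/U_v$, and let $X=\langle W,\sigma\rangle$. By \eqref{eq:const} and $\Cov(f,F_T)=0$,
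\begin{equation}\label{eq:V}
\mathcal V=\Var\big(\E[F_T\mid\cF_T]\big)=\E\Cov(f,X\mid\cF_T).
\end{equation}

\paragraph{The flow during the stage.}
By Cauchy--Schwarz, $W'_v\le\int x^2(c^2/u)\one\{v_t=v\}\,dt$. So \eqref{eq:key} gives
\[
\E\sum_vW'_v(m_v+\eta_v)\le\E\int\lambda x^2\Big(1-u-\frac{\eps c^2}u\Big)\le(1-\delta)\,\E\int\lambda x^2 .
\]
Here we used $u+\eps c^2/u\ge\max\{u,2c\delta\}\ge\delta$. By \eqref{eq:hess} and \eqref{eq:schur}, $\mathcal V\ge\E\int\lambda x^2-\E\sum_vW'_vw_v$. It follows that
\[
\mathcal V\ge\delta\,\E\int\lambda x^2+\E\sum_vW'_v(m_v-w_v+\eta_v),
\]
and hence
\begin{equation}\label{eq:hardy}
\E\sum_vW'_v\big(\delta m_v+(m_v-w_v)+\eta_v\big)\le\mathcal V .
\end{equation}

\paragraph{The flow after the stage.}
Condition on $\cF_T$, and assume that $G\setminus S_T$ is small. In this paragraph we work in the rooted model $(G\setminus S_T,U)$.

Let $\chi_v^0$ and $\chi_v^{0-}$ be the mean size of $B_v$ in the zero-field model on this graph and in its weakened version. We have $\chi_v\le\chi^0_v$ by (F3). Smallness and Lemma~\ref{lem:diff}(b), applied with $v$ as the root, give $\chi^0_v\le2\chi_v^{0-}$. Smallness and $bK\le1$ give $\eta_v\ge b\chi_v^{0-}/4$. Since $\delta^3\le b$,
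\begin{equation}\label{eq:chi}
\delta^3\chi_v\le8\eta_v .
\end{equation}

Consider the complete exploration of this model. Let $\xi$, $\xi'$ and $y$ be the flows of $X$, $\langle W',\sigma\rangle$ and $\langle U,\sigma\rangle$. They are obtained by applying the same nonnegative linear functional to $W$, $W'$ and $U$. Hence $\xi^2\le\xi'y\le\delta\xi'+\delta^{-1}\xi'y^2$. Use \eqref{eq:schur} and Lemmas~\ref{lem:cubic} and~\ref{lem:LY}, and then Lemma~\ref{lem:diff}(a) with $\theta=\delta$ and \eqref{eq:chi}:
\begin{align*}
\Gamma:=\Var X+\E\int\lambda\xi^2
&\le\sum_vW'_v\Big(w_v+\delta(\dot m_v+w_v)+\frac3{2\delta}(m_v-w_v)\Big)\\
&\le\frac C\delta\sum_vW'_v\big(\delta m_v+(m_v-w_v)+\eta_v\big).
\end{align*}
Let $\widetilde X$ be $X-\E X$ plus the stochastic integral of $\xi$. Then $\E\widetilde X^2=\Gamma$ and $\Cov(f,X)=\E[f\widetilde X]$. At the end of the exploration, $\widetilde X$ is an affine function of the spins outside $\cC$, with coefficients determined by the trajectory. These spins have mean zero, so the constant term vanishes by \eqref{eq:const}. Thus $\widetilde X=\sum_Ba_B(\omega)\sigma_B$, summed over the clusters not containing the root, and $\E\sum_Ba_B^2=\Gamma$. By Cauchy--Schwarz, $\Cov(f,X)\le\sqrt{\Gamma\,\cE_o(f)}$.

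\paragraph{Conclusion.}
Now average over $\cF_T$. The quantity $\cE_o(f)$ of the final model has mean equal to that of the initial model. By \eqref{eq:hardy}, $\E[\Gamma;\cB^c]\le C\mathcal V/\delta$. On $\cB$ we use $\Cov(f,X\mid\cF_T)\le\Var(X\mid\cF_T)^{1/2}$, and $\E\Var(X\mid\cF_T)\le\mathcal V/\delta$ by \eqref{eq:schur} and \eqref{eq:hardy}. So \eqref{eq:V} gives
\[
\mathcal V\le\sqrt{C\delta^{-1}\mathcal V\,\cE_o(f)}+\sqrt{\delta^{-1}\mathcal V\Pr(\cB)} .
\]
This completes the proof of Lemma~\ref{lem:stage}.\qed

\subsection{Proof of Lemma \ref{lem:first}}

Consider the weakened model reweighted by $e^{-b|\cC|}$, and condition on the open edges of $G$. A component $B$ is joined to the root with odds
\[
\tfrac12\big(e^{2(1-\eps)\sum_{v\in B}h_v}-1\big)e^{-b|B|}.
\]
For $|B|>K_0$ these odds are at least $e^{\gamma|B|}/4\ge e^A/4$. So the probability that some cluster outside $\cC$ has more than $K_0$ vertices is at most $4ne^{-A}\le n^{-200}$. Given $\cC$, the rest is the weakened zero-field model. By Markov's inequality, the weakened version of $G\setminus S_T$ is $K_0$-small with probability at least $1-n^{-100}$.

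It remains to show that a graph is small if its weakened version is $K_0$-small. Take any vertex of such a graph as the root, and run the complete exploration with the original couplings. Let $R_t^-$ be the value of $R^-$ for the current rooted model, and put $J_t=|S_t|+R_t^-$. Then $J_0\le K_0$ and $J_T=|\cC|$. Between jumps, $J_t$ decreases. At a jump it increases by at most $\chi_{v_t}$ of the weakened model, which is at most $K_0+1$ by (F3).

Condition on the history up to a stopping time $t$ with $J_t\le K$. Let $Y$ be the number of vertices still to be found, and let $Y^-$ be its analogue in the weakened model. By (F2), $Y$ dominates $Y^-$. By Lemma~\ref{lem:tail}(a), $\Var Y^-\le K_0K+1$. Hence $\E(R^-_t-Y)_+\le2K/A$. By Lemma~\ref{lem:diff}(b), $\E\min\{Y,2K\}\le R_t^-+CK/A$. Together these give $\E|\min\{Y,2K\}-R^-_t|\le CK/A$. So for $d=C_1K/A$, with $C_1$ independent of $A$,
\begin{equation}\label{eq:near}
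\Pr\big(\big||\cC|-J_t\big|>d\ \big|\ \cF_t\big)\le1/4 .
\end{equation}

Let $t_0=0$, and let $t_{i+1}$ be the first time after $t_i$ at which $J\ge J_{t_i}+3d$. Since $d\ge K_0+1$, we have $J_{t_{i+1}}\le J_{t_i}+4d$. Suppose that $J_{t_i}+4d\le K$. If $t_{i+1}$ occurs, then \eqref{eq:near} at $t_{i+1}$ gives $|\cC|\ge J_{t_i}+2d$ with conditional probability at least $3/4$. By \eqref{eq:near} at $t_i$, it follows that $\Pr(t_{i+1}\text{ occurs}\mid\cF_{t_i})\le1/3$. A cluster of more than $K$ vertices requires at least $K/(4d)-2$ such steps. A union bound over the root bounds its probability by $9n\cdot3^{-A/(4C_1)}\le n^{-100}$. This completes the proof of Lemma~\ref{lem:first}.\qed

\subsection{Proof of Lemma \ref{lem:progress}}\label{sec:progress}

Let $\psi=-\log\E e^{-b|\cC|}$. Integrating Lemma~\ref{lem:tail}(b) over $b'$ gives $\psi\ge b(R/2-n^{-90})$. We have $1-e^{-x}\le\tanh x\le1-e^{-2x}$ for $x\ge0$. So Lemma~\ref{lem:diff}(b) gives
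\[
1-e^{-\psi}\le\E\tanh(b|\cC|)\le\tanh(2bR^-)\le1-e^{-4bR^-}.
\]
Hence $R^-\ge R/8-n^{-90}$. The weakened graph is also small. Applying Lemma~\ref{lem:tail}(b) to it gives $\E|S_T|\ge R^-/2-n^{-90}$. This completes the proof of Lemma~\ref{lem:progress}.\qed

\section{Proofs of Technical Lemmas}\label{sec:tech}

\subsection{Proof of Lemma \ref{lem:cubic}}

Let $X^i_t=X^i-\E X^i+F^i_t$. By \eqref{eq:const} and the definition of a flow,
\[
\E[X_t^i\mid\cF_t]=0,\qquad \E[(1+\sigma_{v_t})X^i_t\mid\cF_t]=\lambda_tx^i_t .
\]
Given $\sigma$, the processes $X^i_t$ are martingales that jump together, by $-x^i_t$, at rate $1+\sigma_{v_t}$. So their product has drift
\[
(1+\sigma_{v_t})\big(x^1x^2X^3_t+x^1x^3X^2_t+x^2x^3X^1_t-x^1x^2x^3\big).
\]
Its conditional mean given $\cF_t$ is $2\lambda x^1x^2x^3$. At time $T$, each $X^i_T$ is a linear function of the spins outside $\cC$, with no constant term. These spins have a symmetric law, so the product has mean zero. This proves the first identity.

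Let $N$ be the total number of points of $\omega$. Since $\E[X_T^1\mid\omega]=0$, we have $\Cov(X^1,N)=-\E[F^1_TN]$. Given $\sigma$, the points form a Poisson process, so $-\E[F^1_TN]=\E\int\lambda x^1$. Finally, $\E[N\mid\sigma]$ equals $H+\langle h,\sigma\rangle$ plus a constant. This proves the second identity.\qed

\subsection{Proof of Lemma \ref{lem:LY}}

By continuity we may assume that all entries of $h$ are positive. Let $m(\rho)$ be the magnetization of $v$ in the field $\rho h$, for complex $\rho$. If $\operatorname{Re}\rho>0$ and $\operatorname{Re}s>0$, then (F4) gives
\[
\cosh s+m(\rho)\sinh s=Z_G(\rho h+s\one_v)/Z_G(\rho h)\ne0 .
\]
The values $-\coth s$ cover the open left half-plane except for one point. By the open mapping theorem, $\operatorname{Re}m(\rho)\ge0$. The function $m$ is also odd, real on the real axis, and analytic at $0$. Its Herglotz representation therefore writes it as a positive mixture of the functions $k_a(\rho)=\rho/(1+a\rho^2)$ with $a\ge0$. The same is then true of $\Lambda'(\rho)$.

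Both claims are linear in the mixture, and $m_v-w_v=m(1)-m'(1)$. So they follow from
\begin{gather*}
k_a(1)-k_a'(1)=\frac{2a}{(1+a)^2},\qquad -k_a''(1)=\frac{2a(3-a)}{(1+a)^3},\\
2\int_0^1k_a-k_a(1)=\frac{\log(1+a)}a-\frac1{1+a}\ge\frac a{2(1+a)^2}.
\end{gather*}
This completes the proof of Lemma~\ref{lem:LY}.\qed

\subsection{Proof of Lemma \ref{lem:diff}}

Suppose that the hidden spins of an exploration have law $\mu_{G,h+g}$, where $g$ is a real vector that is not explored. Their field at time $t$ is then $h_t+g+U_t$. Given $\sigma$, a trajectory has density $\prod_{\text{jumps}}c_t(1+\sigma_{v_t})\cdot\exp(-\int c_t(1+\sigma_{v_t})\,dt)$. Summing over $\sigma$, its density is
\begin{equation}\label{eq:density}
\frac{Z_{G\setminus S_T}(g+U_T)}{Z_G(h+g)}\ \prod_{\text{jumps}}c_t\ \cdot\exp\Big(g(S_T)+\int u_t\big(1+\one\{v_t\in S_T\}\big)\,dt\Big),
\end{equation}
up to a factor that depends on neither $g$ nor the speed. Here $g(S)=\sum_{v\in S}g_v$.

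Let $g\ge0$ and put
\[
\phi=\tfrac12\log\frac{Z_G(h+g)}{Z_G(h-g)} .
\]
Let $\dot\phi$ be its derivative at $r=1$ when $(\beta,h)$ is replaced by $(r\beta,rh)$. We will show that
\begin{equation}\label{eq:phi}
\langle g,\nabla_g\phi\rangle\le\phi,\qquad
\dot\phi\le2\theta\sum_v\partial_{g_v}\phi+2\theta^{-2}\big(\phi-\langle g,\nabla_g\phi\rangle\big).
\end{equation}

Explore $\mu_{G,h+g}$ at speed $1-u_t$ and $\mu_{G,h-g}$ at speed $1+u_t$. Along a common trajectory, the two fields are $h_t\pm(g+U_t)$. Let $s^\pm_t$ be the two magnetizations of $v_t$, and choose
\[
u_t=\frac{s^+_t-s^-_t}{2+s^+_t+s^-_t}.
\]
This lies in $[0,1)$ by (F1). The two explorations now have the same intensity $\lambda=(1\mp u)(1+s^\pm)$, and so the same law. At time $T$ their fields are opposite, and $Z$ is an even function of the field. Equating the two densities \eqref{eq:density} gives
\begin{equation}\label{eq:path}
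\phi=g(S_T)+\int u_t\big(1+\one\{v_t\in S_T\}\big)\,dt-\sum_{\text{jumps}}\artanh u_t .
\end{equation}

The two magnetizations of a fixed vertex are martingales. Their final values are both $1$ on $S_T$, and are opposite elsewhere. Hence $\partial_{g_v}\phi=\Pr(v\in S_T)$, and
\[
1+\Pr(v_t\in S_T\mid\cF_t)=1+\frac{s^++s^-}2=\frac\lambda{1-u^2},\qquad \frac{s^+-s^-}2=\frac{\lambda u}{1-u^2}.
\]
Taking expectations in \eqref{eq:path} and comparing power series,
\begin{equation}\label{eq:cube}
\phi-\langle g,\nabla_g\phi\rangle=\E\int\lambda\Big(\frac u{1-u^2}-\artanh u\Big)\ge\frac23\,\E\int\frac{\lambda u^3}{1-u^2}.
\end{equation}
Next, $2\dot\phi$ is the difference between the means of $H+\langle h,\sigma\rangle$ in the two models. Given the trajectory, only the part that is odd in the spins outside $S_T$ contributes. This part is $\int\sigma_{v_t}\one\{v_t\notin S_T\}\,dt$. Therefore
\[
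\dot\phi=\E\int\frac{s^+-s^-}2=\E\int\frac{\lambda u}{1-u^2}.
\]
The times with $u\le\theta$ contribute at most $2\theta\,\E\int\lambda=2\theta\,\E|S_T|$. The other times are bounded by \eqref{eq:cube}. This proves \eqref{eq:phi}.

For (a), apply \eqref{eq:phi} on $G-v$, with $\beta_{v\cdot}$ as the explored field and the given field $h$ in the role of $g$. Then $m_v=\tanh(h_v+\phi)$. Multiply \eqref{eq:phi} by $1-m_v^2$ and use
\[
(1-m_v^2)(h_v+\phi)\le m_v,\qquad (1-m_v^2)\big(h_v+\langle g,\nabla_g\phi\rangle\big)=w_v,\qquad (1-m_v^2)\sum_x\partial_{g_x}\phi\le\chi_v .
\]

For (b), take $g\equiv b$ and $\theta=b^{1/3}$. Then \eqref{eq:phi} reads $\dot\phi\le2b^{-2/3}\phi$. Integrating from $r=1-\eps$ to $r=1$ gives $\phi\le(1+C/A)\phi^-$, where $\phi^-$ belongs to the weakened model. The first inequality in \eqref{eq:phi} says that $\phi^-/b$ is nonincreasing in $b$. Its limit as $b\to0$ is $R^-$, so $\phi^-\le bR^-$.

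Finally, $\tanh\phi$ is the magnetization of the root when the root is treated as a free spin and all other vertices have field $b$. This equals the mean of $\tanh(b|\cC|)$ in that model. By (F2), it is at least the mean without the field $b$. The last assertion follows because $bK=1/A$.\qed

\subsection{Proof of Lemma \ref{lem:tail}}

By (F2), couple the zero-field model and $(G,h)$ so that each zero-field cluster lies inside a cluster of $\omega$. Suppose that all zero-field clusters have at most $k$ vertices. Those inside $\cC$ then have total squared size at most $k|\cC|$. The others have total squared size at most $\Var(M\mid\omega)$. Hence
\[
\Var_{G,0}M\le kR+n^{-98}+\E\Var(M\mid\omega).
\]
By (F3), $\Var|\cC|+\E\Var(M\mid\omega)=\Var_{G,h}M\le\Var_{G,0}M$. This proves (a).

For (b), run the exploration of Appendix~\ref{sec:flows} with $\eps=0$ and with $b'$ in place of $b$. Then $S_T$ has the reweighted law. Let $m_v,w_v,\Lambda$ refer to the final model $(G\setminus S_T,U)$, where $U=U_T$. We must bound
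\[
R-\E|S_T|=\E\sum_vm_v .
\]
Put $\bar\eta_t=\E[\eta_{v_t}\mid\cF_t]$. By smallness, $\bar\eta_t\le b(K+1)\le1/2$. So $\lambda_t\ge1/2$ and $c_t\ge1/4$.

Let $L$ be the relative entropy of this trajectory with respect to that of the complete exploration. By the definition of the reweighting and Jensen's inequality, $L\le bR$. By \eqref{eq:density}, \eqref{eq:Q} and \eqref{eq:key},
\[
L=\E\int\big(\lambda\log c+u(\lambda+\bar\eta)\big)+\E\Lambda(1),\qquad
\E\Lambda'(1)=\E\int u\Big(\frac{\lambda u}c-\bar\eta\Big).
\]
We have $2\log c+2u+u^2/c=\sum_{j\ge3}(1-2/j)u^j\ge u^3/3$. It follows that
\[
2L\ge\E\int\big(\lambda u^3/3+u\bar\eta\big)+\E\big[2\Lambda(1)-\Lambda'(1)\big].
\]
Let $F_T$ be the stochastic integral of $x=u/c$, so that $W_T=U$. By \eqref{eq:hess} and Lemma~\ref{lem:LY},
\begin{equation}\label{eq:Lbound}
\Var\big(\E[F_T\mid\cF_T]\big)=\E\int\Big(\frac{\lambda u^3}{c^2}+u\bar\eta\Big)+\E\big[\Lambda'(1)-\Lambda''(1)\big]\le CL\le CbR .
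\end{equation}

We now split $m_v=w_v+(m_v-w_v)$. Since $\Cov(M,F_T)=0$,
\[
\E\sum_vw_v=\E\Cov(M,F_T\mid\cF_T)=-\Cov\big(\E[M\mid\cF_T],\E[F_T\mid\cF_T]\big)\le\sqrt{CbR\,\Var|\cC|}.
\]
For the second part, let $Y=\langle U,\sigma\rangle$, and let $\kappa_\rho$ be the cumulant in $(G\setminus S_T,\rho U)$. By Lemma~\ref{lem:cubic}, the form $-\kappa_\rho(\cdot,\cdot,Y)$ is positive semidefinite on linear functions of the spins. By Cauchy--Schwarz,
\begin{align*}
\sum_v(m_v-w_v)=\int_0^1\rho\,|\kappa_\rho(M,Y,Y)|\,d\rho
&\le\Big(\int_0^1\rho\,|\kappa_\rho(Y,Y,Y)|\,d\rho\int_0^1|\kappa_\rho(M,M,Y)|\,d\rho\Big)^{1/2}\\
&=\big(\Lambda'(1)-\Lambda''(1)\big)^{1/2}\big(\Var_{G\setminus S_T,0}M-\Var_{G\setminus S_T,U}M\big)^{1/2}.
\end{align*}
The value of $R$ for the final model has mean at most $R$. So part (a) and \eqref{eq:Lbound} bound both parts, and
\[
\E\sum_vm_v\le C\sqrt{bR\,(KR+n^{-98})}\le R/2+n^{-90},
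\]
because $bK=1/A$ and $A$ is large. This completes the proof of Lemma~\ref{lem:tail}.\qed

\end{document}
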